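# A Derivative-Free Algorithm on a Sphere that Tolerates Any Fraction below One Half of False Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a function with Lipschitz continuous gradient on the unit sphere of $\mathbb R^n$ from function values alone. For exact values, Chen, Xi and Zhang proved that their derivative-free geometric algorithm has a stationary accumulation point, and obtained convergence with a linear or sublinear rate under the Łojasiewicz property. We show that these conclusions remain attainable when an adversary replaces a constant fraction of the values by arbitrary numbers. We assume that at most $\rho k$ of the first $k$ values are false for all large $k$, where $\rho<1/2$, and that the others are exact. Our algorithm is deterministic and does not need the Lipschitz constant. Given $\rho$, it drives the gradient to zero and reaches gradient norm $\varepsilon$ within $O(n\varepsilon^{-2})$ evaluations as $\varepsilon\to0$. If one accumulation point has the Łojasiewicz property, the iterates converge, and the rates of Chen, Xi and Zhang hold with $k/n$ in place of the iteration number. Without knowledge of $\rho$, only a power of $\log\log k$ is lost. No algorithm has these guarantees at the fraction $1/2$.

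**AMS subject classifications:** 65K05, 90C30, 90C56

**Key words:** Derivative-free optimization, spherical optimization, adversarial errors, Łojasiewicz property, global convergence, convergence rate.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\qquad\text{s.t. } x\in\mathcal S^{n-1}:=\{x\in\mathbb R^n:\|x\|=1\},\tag{1.1}$$

where $n\ge2$ and $f$ has a Lipschitz continuous gradient. The function is accessible only through an oracle that receives a point of the sphere and answers with a real number. When the oracle is a simulation or an experiment, some answers may be entirely wrong, with nothing to mark them as such. We call an answer *true* if it equals the value of $f$, and *false* otherwise. Let $F_k$ be the number of false answers among the first $k$. We ask what can be guaranteed if

$$F_k\le\rho k\quad\text{for all sufficiently large }k.\tag{1.2}$$

The times and sizes of the errors are otherwise unrestricted. They may be chosen by an adversary who knows both $f$ and the algorithm.

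For an exact oracle, Chen, Xi and Zhang [9] proposed a derivative-free geometric algorithm (DFGA) for (1.1). Assuming bounded model Hessians, they proved that a subsequence of its iterates tends to a stationary point, and that the whole sequence converges if this point has the Łojasiewicz property. Assuming also that every iteration is successful, they obtained a linear or sublinear rate [9, Theorems 4.2–4.4]. This type of analysis goes back to [1, 4]. Related rates for finite-difference methods are proved in [14]. A bound of $O(n\varepsilon^{-2})$ evaluations on manifolds is given in [21], and the complexity of interpolation methods is studied in [7]. In fixed dimension, better exponents are possible on a cube at the price of dimension-dependent constants [13, 17].

Errors in derivative-free optimization are usually treated in one of three ways. The values may carry small noise [6]. The models may fail at random while the values used to accept a step remain exact [5, 12]. Finally, both models and values may be arbitrarily inaccurate, but only with a small conditional probability [8]. None of these settings covers (1.2), which allows both targeted errors and bursts whose length is proportional to the elapsed time. Condition (1.2) comes from discrete search with lies, where the threshold $1/2$ is known [3, 20]. We know of no corresponding convergence theorem for smooth nonconvex derivative-free optimization.

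Our algorithm works in the chart of [9] and borrows three further ideas. Its sample points lie on a moment curve, so that local affine models form a Reed–Solomon code [18], decoded by consensus [11]. Its steps are stored on a stack and can be undone, as in noisy search and interactive coding [10, 19]. Its guesses for the Lipschitz constant recur in the manner of a universal restart schedule [15]. The difficulty specific to optimization is that false steps can remain undetected on the stack. They must neither cancel the descent nor move the iterates far along a level set.

Suppose that (1.2) holds with a known $\rho<1/2$. Let $x_k$ be the iterate at the $k$-th evaluation, and write $\operatorname{grad}f(x)=(I-xx^T)\nabla f(x)$. We prove the following.

1. The gradient $\operatorname{grad}f(x_k)$ tends to zero, and $\min_{j\le k}\|\operatorname{grad}f(x_j)\|\le C\sqrt{n/k}$ for large $k$ (Theorem 4.1).
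2. If an accumulation point $x_*$ has the Łojasiewicz property with exponent $\theta$, then the iterates have finite length and converge to $x_*$ (Theorem 4.2).
3. In that case, for large $k$ (Theorem 4.3),

$$\|x_k-x_*\|\le\begin{cases}Ce^{-\alpha k/n},&\theta=\frac12,\\ C(k/n)^{-\frac{1-\theta}{2\theta-1}},&\frac12<\theta<1.\end{cases}$$

Thus the conclusions of the three theorems of [9] hold under (1.2). No hypothesis on model Hessians or successful iterations is needed, and all evaluations are counted. If $\rho<1/2$ is unknown, the same statements hold with $k$ divided by a power of $\ln\ln k$. The threshold $1/2$ is sharp (Theorem 5.1).

The gain is in the oracle that can be tolerated; the exponents are those of the exact theory. The algorithm has to differ from DFGA, which one false answer can stop. We work in exact arithmetic, our sampling radii decrease very quickly, and our constants are large. We make no claim about numerical performance.

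Section 2 describes the chart and the sample points. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves that the threshold is sharp, and Section 6 concludes.

## 2 Geometry of the sphere and of the samples

This section collects the estimates on which the local models rest.

### 2.1 The Cayley chart

For $x\in\mathcal S^{n-1}$, let the columns of $Q_x\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $x^\perp$. The inverse of the chart in [9, Theorem 2.1] is

$$R_x(z)=\frac{(4-\|z\|^2)x+4Q_xz}{4+\|z\|^2},\qquad z\in\mathbb R^{n-1}.$$

The gradient of $f\circ R_x$ at the origin is $\bar g(x)=Q_x^T\nabla f(x)$, and $\|\bar g(x)\|=\|\operatorname{grad}f(x)\|$.

**Lemma 2.1.** *We have $\|R_x(z)-x\|\le\|z\|$. There is a constant $L\ge1$ such that*

$$|f(R_x(z))-f(x)-\bar g(x)^Tz|\le\tfrac L2\|z\|^2\tag{2.1}$$

*for all $x$ and $z$. For any such $L$, $\max f-\min f\le4L$.*

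*Proof.* The first claim follows from $\|R_x(z)-x\|^2=4\|z\|^2/(4+\|z\|^2)$. On $\|z\|\le1$, the gradient of $f\circ R_x$ is Lipschitz uniformly in $x$, which gives (2.1) there. For $\|z\|\ge1$, it follows from the boundedness of $f$ and $\bar g$.

The map $R_x$ sends the ball $\|z\|\le2$ onto the closed hemisphere centered at $x$. If $x$ is stationary, (2.1) gives $|f-f(x)|\le2L$ on this hemisphere. The hemispheres centered at a minimizer and at a maximizer intersect, and the last claim follows. □

We fix such an $L$ from now on. The algorithm does not use it.

### 2.2 Points on a moment curve

Given a positive integer $N$, put

$$\lambda_j=j/N,\qquad u_j=(\lambda_j,\lambda_j^2,\dots,\lambda_j^{n-1})^T,\qquad 1\le j\le N.$$

An affine function of $u_j$ is a polynomial in $\lambda_j$ of degree less than $n$. Let $\|p\|_1$ denote the sum of the absolute values of the coefficients of a polynomial $p$.

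**Lemma 2.2.** *If $\deg p<m$ and $|p|\le a$ at $m$ of the nodes $\lambda_j$, then $\|p\|_1\le m(2N)^{m-1}a$.*

*Proof.* Each Lagrange polynomial for these nodes is a product of $m-1$ factors $(\lambda-\lambda_l)/(\lambda_j-\lambda_l)$. Each factor has norm at most $2N$, and the norm is submultiplicative. □

## 3 An error-tolerant derivative-free algorithm

We first construct local models that can be falsified only at a cost, and then a descent scheme that can undo its steps.

### 3.1 Interpolation by consensus

With $N$ as above, set

$$\zeta=2^{-N^2},\qquad\kappa=n(2N)^{n-1},\qquad\delta=\frac{\zeta^2}{n\kappa},\qquad\tau=\frac{\zeta\delta}{2\kappa}.\tag{3.1}$$

A *probe* at $x$ with integer *margin* $M\ge n$ queries the points $R_x(\delta u_1),R_x(\delta u_2),\dots$ and receives answers $a_1,a_2,\dots$. A model $(c,g)\in\mathbb R\times\mathbb R^{n-1}$ *fits* $a_j$ if

$$|a_j-c-\delta g^Tu_j|\le\tau .$$

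Its *score* is the number of answers it fits minus the number it does not fit. As soon as some model has score at least $M$, the probe finishes and returns such a model. A probe may be interrupted earlier, and no probe below makes more than $N$ calls.

A finished probe is *accurate* if

$$|c-f(x)|\le\zeta\quad\text{and}\quad\|g-\bar g(x)\|\le\zeta .$$

The *surplus* of a set of calls is the number of its true answers minus the number of its false answers.

**Lemma 3.1.** *Let $L\zeta\le1$. Every probe, finished or interrupted, has surplus at most $M$. A finished probe makes at least $M$ calls, and if it is inaccurate, its surplus is at most $2n-M$.*

*Proof.* By (2.1), a true answer differs from the prediction of the model $(f(x),\bar g(x))$ by at most $Ln\delta^2/2=L\zeta\tau\le\tau$. The score of this model is therefore at least the surplus. Hence the probe finishes no later than the call at which the surplus reaches $M$. A score of $M$ clearly requires $M$ calls.

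Suppose that the returned model fits $n$ true answers. Then the polynomial

$$c-f(x)+\delta\,(g-\bar g(x))^T(\lambda,\dots,\lambda^{n-1})^T$$

is bounded by $2\tau$ at $n$ nodes. By Lemma 2.2, its norm is at most $2\kappa\tau=\zeta\delta$, so the probe is accurate.

An inaccurate model thus fits at most $n-1$ true answers. The sum of its score and the surplus is twice the number of true answers it fits, minus twice the number of false answers it does not fit. This sum is less than $2n$, which proves the last claim. □

**Remark 3.1.** The search over all models can be replaced by linear programs, following the decoders in [2, 22]. After $j\ge M$ calls, put $e=\lfloor(j-M)/2\rfloor$. Minimize $\max_{l\le j}|D(\lambda_l)-a_lE(\lambda_l)|$ over polynomials with $\deg D<e+n$ and $\deg E\le e$, where the coefficients of $E$ lie in $[-1,1]$ and one of them equals $1$. Then minimize $\|D-\hat pE\|_1$ over $\deg\hat p<n$, and test only the model given by $\hat p$. This takes $e+2$ linear programs.

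Lemma 3.1 remains true for large $N$. Indeed, let $p$ be the polynomial of the true model. When the surplus reaches $M$, exactly $e$ answers are false. Taking $E$ to vanish at their nodes and $D=pE$ shows that the first minimum is at most $NL\zeta\tau$. For an optimal pair, therefore, $|D-pE|\le2NL\zeta\tau$ at $j-e\ge e+n$ nodes. Lemma 2.2 and the inequality $\|A\|_1\|B\|_1\le2^{\deg AB}\|AB\|_1$ of [16] give $\|\hat p-p\|_1\le N^{O(N)}L\zeta\tau$. For large $N$, the model $\hat p$ thus fits every true answer, and the probe finishes.

### 3.2 A backtracking framework

A *record* is a triple $(y,v,w)$ with $y\in\mathcal S^{n-1}$, $v\in\mathbb R$ and $w\in[0,\infty]$. It is *valid* if

$$f(y)\le v\quad\text{and}\quad\|\operatorname{grad}f(y)\|\le w.$$

A model $(c,g)$ obtained at $y$ *confirms* the record if $c\le v+\zeta$ and $\|g\|\le w+\zeta$. A record with $w<\infty$ is called a *seal*. Records are kept on a stack, whose root has height zero.

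The algorithm runs in epochs $i=1,2,\dots$. Let $\nu(i)$ be the largest power of two dividing $i$. The guess for $L$ in epoch $i$ is

$$\ell_i=\min\{i,2^{\nu(i)}\}.$$

The lengths of the epochs are governed by integers $q_i\ge8$, chosen by one of two rules.

- **Rule (A), for known $\rho$:** $q_i=q$ for a fixed integer $q\ge8/(1-2\rho)$.
- **Rule (B), for unknown $\rho$:** $q_i=8+\lfloor\ln i\rfloor$.

In epoch $i$, $\mathrm{Check}(x,K')$ denotes a probe at $x$ with margin $2K'$, interrupted after $(q_i-1)K'$ calls.

---

**Algorithm 3.1: An error-tolerant geometric algorithm**

**Step 0: Initialization.** Choose $z_1\in\mathcal S^{n-1}$. Set $K_1=8n$ and $i=1$.

**Step 1: Check the current point.** Put

$$q=q_i,\quad K=K_i,\quad\ell=\ell_i,\quad H=qK/n,\quad N=q^5K,$$

and define $\zeta,\delta,\tau$ by (3.1). Run $\mathrm{Check}(z_i,K)$. If it is interrupted, set $z_{i+1}=z_i$ and go to Step 4. Otherwise, with its result $(c,g)$, start a stack with root $(z_i,c+\zeta,\infty)$ and set

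$$\eta=\max\Big\{\frac1H,\ \min\Big\{\frac1{\sqrt H},\frac{\|g\|}i\Big\}\Big\},\qquad e_t=\begin{cases}0,&t<H\text{ and }\eta=1/H,\\ 5\ell/\sqrt H,&t\ge2H,\\ \eta,&\text{otherwise.}\end{cases}\tag{3.2}$$

**Step 2: Descend and backtrack.** Repeat the following until exactly $q^3K$ calls have been spent, interrupting the last probe if necessary. Let $(y,v,w)$ be the top record and $t$ its height. Probe at $y$ with margin $nq$ to obtain $(c,g)$, and apply the first case that holds.

- (a) If $(c,g)$ does not confirm the record, remove the record unless it is the root.
- (b) If $w<\infty$, push $(y,\ v+2\zeta,\ w+2\zeta)$.
- (c) If $\|g\|\le e_t$, push $(y,\ v+2\zeta,\ e_t+2\zeta)$.
- (d) Otherwise, push $\big(R_y(-g/\ell),\ c+2\zeta-\|g\|^2/(4\ell),\ \infty\big)$.

**Step 3: Check the result.** If the top record $(y,v,w)$ is a seal, run $\mathrm{Check}(y,2q^3K)$. If this finishes and confirms the record, *accept* the epoch and set $z_{i+1}=y$. In every other case set $z_{i+1}=z_i$.

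**Step 4:** Set $K_{i+1}=N$, increase $i$ by one, and return to Step 1.

---

The iterate $x_k$ is $z_i$ whenever the $k$-th call belongs to epoch $i$. We attach the subscript $i$ to the parameters of that epoch when needed.

By induction, at most $K_i$ calls precede epoch $i$. Indeed, the totals after Steps 1, 2 and 3 are at most $qK$, $2q^3K$ and $2q^4K\le N$, respectively.

The thresholds (3.2) limit what undetected errors can do. While the checked gradient is large, every step must pay for its length by a proportional drop in $v$. This restriction is lifted, for the first $H$ steps, only when the checked gradient is at most $i/H$.

**Lemma 3.2.** *An accurate probe at $y$ confirms every valid record with point $y$. If $\ell\ge L$, every record pushed after an accurate probe is valid.*

*Proof.* The first claim is immediate from the definitions, as is the second in cases (b) and (c). In case (d), inequality (2.1) gives

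$$f(R_y(-g/\ell))\le c+\zeta-\frac{\|g\|^2}{2\ell}+\frac{\zeta\|g\|}{\ell}\le c+2\zeta-\frac{\|g\|^2}{4\ell},$$

because $\zeta\|g\|\le\|g\|^2/4+\zeta^2$. □

## 4 Convergence analysis

We first prove global convergence, and then turn to the Łojasiewicz property. Besides the smoothness of $f$, we need one assumption.

**Assumption 4.1.** *Condition (1.2) holds with some $\rho\in[0,1/2)$, and Algorithm 3.1 is run with Rule (A) or Rule (B).*

Call epoch $i$ *late* if $F_k\le\rho k$ from its first call onward, $q_i\ge8/(1-2\rho)$, and $L\zeta_i\le1$. All but finitely many epochs are late.

Consider $m$ consecutive calls of a late epoch, preceded by $k\le K'$ calls in total. Their surplus is

$$(k+m-2F_{k+m})-(k-2F_k)\ge\frac{8m}q-K'.\tag{4.1}$$

**Lemma 4.1.** *In a late epoch, every check finishes and is accurate.*

*Proof.* $\mathrm{Check}(x,K')$ is preceded by at most $K'$ calls. If it were interrupted, (4.1) with $m=(q-1)K'$ would give it a surplus of at least $6K'$. This exceeds its margin and contradicts Lemma 3.1. If it were inaccurate, its surplus would be at most $2n-2K'\le-K'$, contrary to (4.1). □

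Let $(y_t,v_t,w_t)$, $t=0,1,\dots$, be the stack at the end of Step 2 of a late epoch. Let $s$ be the largest height with $w_s=\infty$. The records above height $s$ are seals with the same point $y_s$. For $t<s$, let $g_t$ be the model gradient that produced record $t+1$. Whether or not the probes were accurate,

$$\|g_t\|>e_t,\qquad\|y_{t+1}-y_t\|\le\frac{\|g_t\|}\ell,\qquad v_{t+1}\le v_t+3\zeta-\frac{\|g_t\|^2}{4\ell}\qquad(t<s).\tag{4.2}$$

Put $\xi=N\zeta$. Every height satisfies $t\le q^2K/n$, so $(3t+4)\zeta\le\xi$.

**Lemma 4.2.** *If a late epoch $i$ is accepted, then*

$$f(z_{i+1})\le f(z_i)+\xi-\frac1{4\ell}\sum_{t<s}\|g_t\|^2,\qquad\|\operatorname{grad}f(z_{i+1})\|\le e_s+\xi.$$

*Moreover, $f(z_{i+1})\le v_t-3t\zeta+\xi$ for every $t\le s$.*

*Proof.* Let $T$ be the height of the top record. By Lemma 4.1,

$$v_0\le f(z_i)+2\zeta,\qquad f(z_{i+1})\le v_T+2\zeta,\qquad\|\operatorname{grad}f(z_{i+1})\|\le w_T+2\zeta.$$

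Also $v_T=v_s+2(T-s)\zeta$ and $w_T=e_s+2(T-s)\zeta$. The claims follow by summing the last inequality in (4.2). □

Call a record *sound* if it was pushed after an accurate probe. The next lemma is where the majority of true answers produces progress.

**Lemma 4.3.** *A late epoch with $\ell\ge L$ is accepted. At least $H/2$ of the records at heights $1,\dots,H$ of its final stack are sound.*

*Proof.* At any moment of Step 2, let $\Phi$ be the number of sound records minus the number of other records, the root being excluded. Let $A$ and $W$ count the accurate and inaccurate probes finished so far in this step.

The root is valid by Lemma 4.1, and sound records are valid by Lemma 3.2. Hence an accurate probe either pushes a sound record or removes one that is not sound. In both cases it increases $\Phi$ by one. An inaccurate probe lowers $\Phi$ by at most one. Therefore $\Phi\ge A-W$.

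Suppose that $m$ calls have been spent in Step 2, and write $M=nq$. By (4.1) and Lemma 3.1, allowing for one unfinished probe,

$$\frac{8m}q-qK\le M(A-W)+2nW+M.$$

Since $W\le m/M$, we obtain

$$M\Phi\ge\frac{6m}q-qK-M.\tag{4.3}$$

Consider the moment at which record $H$ of the final stack was pushed; we show below that this record exists. At that moment the stack consisted of the final records $0,\dots,H$, and $m\ge HM=q^2K$. Thus (4.3) gives $\Phi\ge0$, which is the second claim.

At the end of Step 2 we have $m=q^3K$, and (4.3) gives $\Phi>3H$. So there is a sound, hence valid, record at some height $t>3H$. If $s\ge3H$, then (4.2) at heights $2H,\dots,3H-1$ and Lemma 2.1 would give

$$v_t\le f(z_i)+\xi-\tfrac{25}4\ell<\min f,$$

contradicting validity. Therefore $s<3H$, and record $t$ is a valid seal. The records above it have the same point and larger $v$ and $w$, so the top record is a valid seal. By Lemmas 3.2 and 4.1, Step 3 accepts it. □

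Let $\nu_*$ be the least power of two with $\ell_*:=2^{\nu_*}\ge L$, and let $P=2\nu_*$. Any $P$ consecutive large indices contain one with $\ell_i=\ell_*$, and that epoch is accepted.

Put $\Gamma_i=q_i^{5P+5}$. If the $k$-th call belongs to epoch $i>P$, then

$$k\le K_{i+1}\le n\Gamma_iH_{i-P},\qquad H_i\le\Gamma_iH_{i-P},\qquad H_{i+1}\ge8^5H_i.\tag{4.4}$$

Under Rule (A), $\Gamma_i$ is constant. Under Rule (B), $\Gamma_i=o(i)$ and $\Gamma_{i+1}/\Gamma_i\to1$. Step 1 of epoch $i-1$ makes at least $K_{i-1}$ calls, so $k\ge8^{i-1}$. Hence, under Rule (B), $\Gamma_i$ is eventually bounded by a power of $\ln\ln k$.

We state the rates in terms of

$$m_k=\frac kn\quad\text{under Rule (A)},\qquad m_k=\frac k{n(\ln\ln k)^p}\quad\text{under Rule (B)}.$$

Below, $C$, $\alpha$ and $p$ denote positive constants that depend only on $L$, on $q$ under Rule (A), and on the Łojasiewicz constants when these occur. The index from which a bound holds may also depend on $n$, $f$ and the oracle.

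**Theorem 4.1.** *Under Assumption 4.1, $\lim_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0$. Moreover, for all large $k$,*

$$\min_{j\le k}\|\operatorname{grad}f(x_j)\|\le Cm_k^{-1/2}.$$

*Proof.* All thresholds satisfy $e_t\le5\ell/\sqrt H$. By Lemma 4.2, an accepted late epoch $j$ therefore gives

$$\|\operatorname{grad}f(z_{j+1})\|\le6\ell_jH_j^{-1/2}.$$

For large $i$, the last accepted epoch before $i$ has index at least $i-P$. Since $\ell_j\le j$,

$$\|\operatorname{grad}f(z_i)\|\le6iH_{i-P}^{-1/2}\longrightarrow0.\tag{4.5}$$

For the second claim, choose $j\in[i-P,i-1]$ with $\ell_j=\ell_*$ and apply (4.4). □

### 4.1 Convergence under the Łojasiewicz property

By Theorem 4.1, every accumulation point is stationary. We now assume the following property at one of them.

**Definition 4.1.** *The function $f$ has the Łojasiewicz property at a stationary point $x_*$, with exponent $\theta\in[1/2,1)$, if there are $\mu,r>0$ such that*

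$$|f(x)-f(x_*)|^\theta\le\mu\|\operatorname{grad}f(x)\|\tag{4.6}$$

*for all $x\in\mathcal S^{n-1}$ with $\|x-x_*\|<r$.*

Let $\Xi_i=\sum_{j\ge i}\xi_j$, and note that $\Xi_i\le2^{-H_i}$. By Lemma 4.2, the sequence $f(z_i)+\Xi_i$ is eventually nonincreasing. Its limit $f_*$ is the value of $f$ at every accumulation point. Put

$$h_i=f(z_i)+\Xi_i-f_*.$$

For large $i$, these numbers are nonnegative and nonincreasing, and an accepted epoch satisfies

$$\sum_{t<s}\|g_t\|^2\le4\ell h_i.\tag{4.7}$$

The next lemma bounds the distance over which the adversary can move the iterate.

**Lemma 4.4.** *Let Assumption 4.1 hold, and let (4.6) hold at an accumulation point $x_*$. Set*

$$\omega_i=(\mu i^2)^{1/\theta}H_i^{-\frac{1-\theta}{2\theta}}+H_i2^{-H_i}.$$

*If $i$ is large, $\|z_i-x_*\|<r$, and epoch $i$ is accepted, then $s<2H$ and*

$$\sum_{t<s}\|y_{t+1}-y_t\|\le\min\big\{\sqrt{8Hh_i},\ 4\sqrt{\omega_i}\big\}.\tag{4.8}$$

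*Proof.* We first show that $\|\operatorname{grad}f(z_i)\|\le i^2\eta$. If $\eta=H^{-1/2}$, this follows from (4.4), (4.5) and $\Gamma_i=o(i)$. Otherwise the gradient found in Step 1 has norm at most $i\eta$, and the claim follows from Lemma 4.1.

Since $1/H\le\eta\le H^{-1/2}$, inequality (4.6) now gives

$$h_i\le(\mu i^2\eta)^{1/\theta}+2^{-H}\le\omega_i\eta.\tag{4.9}$$

If $s\ge2H$, then (4.2) at heights $H,\dots,2H-1$ and (4.7) give

$$h_i\ge\frac{H\eta^2}{4\ell}\ge\frac\eta{4i}.$$

This contradicts (4.9) for large $i$, because $i\omega_i\to0$. Hence $s<2H$.

The bound $\sqrt{8Hh_i}$ follows from (4.2), (4.7) and the Cauchy–Schwarz inequality. If $\eta=1/H$, it is at most $\sqrt{8\omega_i}$ by (4.9). If $\eta>1/H$, then $\|g_t\|>\eta$ for all $t<s$, and so

$$\sum_{t<s}\frac{\|g_t\|}\ell\le\frac1{\ell\eta}\sum_{t<s}\|g_t\|^2\le\frac{4h_i}\eta\le4\omega_i.$$

Both bounds are at most $4\sqrt{\omega_i}$ for large $i$. □

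**Theorem 4.2.** *Let Assumption 4.1 hold, and let $f$ have the Łojasiewicz property at an accumulation point $x_*$ of $\{x_k\}$. Then*

$$\sum_k\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad\lim_{k\to\infty}x_k=x_*.$$

*Proof.* By (4.4), $\sum_i\sqrt{\omega_i}<\infty$. Choose a large $i_0$ such that

$$\|z_{i_0}-x_*\|+4\sum_{i\ge i_0}\sqrt{\omega_i}<r.$$

An epoch that is not accepted leaves the iterate unchanged. Lemma 4.4 and induction therefore give $\|z_i-x_*\|<r$ and $\|z_{i+1}-z_i\|\le4\sqrt{\omega_i}$ for all $i\ge i_0$. The sequence has finite length, and its limit is the accumulation point $x_*$. □

For the rate, we first show that the restriction on small steps is eventually lifted.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.2, $\eta_i=1/H_i$ for all large $i$.*

*Proof.* Write $G_i=\|\operatorname{grad}f(z_i)\|$. In an accepted epoch with large index, $s<2H$ by Lemma 4.4, so $e_s\le\eta$. Lemmas 4.1 and 4.2 then give

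$$G_{i+1}\le\eta_i+\xi_i\le\frac{G_i}i+\frac2{H_i}.$$

In any other epoch, $G_{i+1}=G_i$. Since one of any $P$ consecutive epochs with large indices is accepted,

$$G_i\le\frac{G_{i-P}}{i-P}+\frac{2P}{H_{i-P}}.$$

Multiplying by $H_i$ and using (4.4), we get

$$H_iG_i\le\tfrac12H_{i-P}G_{i-P}+2P\Gamma_i$$

for large $i$. As $\Gamma_i$ is nondecreasing, $H_iG_i=O(\Gamma_i)=o(i)$. The claim follows from (3.2) and Lemma 4.1. □

**Lemma 4.6.** *Under the hypotheses of Theorem 4.2, for all large $i$ with $\ell_i=\ell_*$,*

$$h_{i+1}\le\begin{cases}Ce^{-\alpha H_i},&\theta=\frac12,\\ CH_i^{-1/(2\theta-1)},&\theta>\frac12.\end{cases}$$

*Proof.* The epoch is accepted by Lemma 4.3. By Theorem 4.2 and (4.8), all points $y_t$ lie in the region where (4.6) holds.

If $s<H$, then $e_s=0$ by Lemma 4.5. Lemma 4.2 and (4.6) give

$$h_{i+1}\le(\mu\xi)^{1/\theta}+2^{-H}\le2^{1-H},$$

which suffices.

Let $s\ge H$, and put $b_t=v_t-3t\zeta-f_*$. By (4.2),

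$$b_t-b_{t+1}\ge\frac{\|g_t\|^2}{4\ell_*}\qquad(t<H).$$

For large $i$ we have $b_0\le1$. Write $b=b_H$. Lemma 4.2 gives $h_{i+1}\le b+2^{-H}$, so we may assume that $b\ge2^{-H}$.

Suppose that $t<H$ and record $t+1$ is sound. Case (d) of Step 2 gives $v_{t+1}\le f(y_t)+3\zeta$, and hence $b_{t+1}\le f(y_t)-f_*$. By (4.6), for large $i$,

$$\|g_t\|\ge\frac{b_{t+1}^\theta}\mu-\zeta\ge\frac{b_{t+1}^\theta}{2\mu}.$$

With $\sigma=1/(16\mu^2\ell_*)$, every such $t$ therefore satisfies

$$b_t-b_{t+1}\ge\sigma b_{t+1}^{2\theta}.\tag{4.10}$$

Fix $j\ge0$ with $2^jb\le1$, and consider those of these indices for which $b_{t+1}\in[2^jb,2^{j+1}b)$. Except for the first, their decreases take place inside this interval. By (4.10), their number is at most

$$1+\sigma^{-1}(2^jb)^{1-2\theta}\le(1+\sigma^{-1})(2^jb)^{1-2\theta}.$$

Lemma 4.3 now yields

$$\frac H2\le(1+\sigma^{-1})\sum_{j\ge0:\ 2^jb\le1}(2^jb)^{1-2\theta}.$$

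The sum is at most $1+\log_2(1/b)$ if $\theta=1/2$, and at most $b^{1-2\theta}/(1-2^{1-2\theta})$ otherwise. Solving for $b$ completes the proof. □

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $f$ have the Łojasiewicz property with exponent $\theta$ at an accumulation point $x_*$ of $\{x_k\}$. Then the following bounds hold for all large $k$.*

- *If $\theta=\frac12$, then $\|x_k-x_*\|\le Ce^{-\alpha m_k}$.*
- *If $\frac12<\theta<1$, then $\|x_k-x_*\|\le Cm_k^{-\frac{1-\theta}{2\theta-1}}$.*

*Proof.* Let the $k$-th call belong to epoch $i$. By Theorem 4.2, (4.8) and (4.4),

$$\|x_k-x_*\|\le\sum_{j\ge i}\sqrt{8H_jh_j}\le\sum_{j\ge i}\sqrt{8\Gamma_jH_{j-P}\,h_j}.\tag{4.11}$$

One of the epochs $j-P,\dots,j-1$ uses the guess $\ell_*$. By monotonicity, $h_j$ satisfies the bound of Lemma 4.6 with $H_{j-P}$ in place of $H_i$.

If $\theta=1/2$, the last sum in (4.11) is at most $Ce^{-\alpha H_{i-P}}$, after decreasing $\alpha$.

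If $\theta>1/2$, put $\beta=(1-\theta)/(2\theta-1)$. The $j$-th term is at most $C\Gamma_j^{1/2}H_{j-P}^{-\beta}$. By (4.4), these bounds eventually decrease by a factor of at least $8^{\beta}$ from one index to the next. Their sum is therefore at most $C\Gamma_i^{1/2}H_{i-P}^{-\beta}$.

In both cases, the result follows from $H_{i-P}\ge k/(n\Gamma_i)$ and the bounds on $\Gamma_i$ stated after (4.4). □

Random failures are a special case of (1.2).

**Corollary 4.1.** *Suppose that, conditionally on the past, each answer is false with probability at most $\rho_0<1/2$. Use Rule (A) with some $\rho\in(\rho_0,1/2)$, or Rule (B). Then Assumption 4.1 holds almost surely, so Theorems 4.1–4.3 apply to almost every run.*

*Proof.* The strong law for bounded martingale differences gives $\limsup_kF_k/k\le\rho_0$ almost surely. □

## 5 Sharpness of the threshold

We first note why DFGA cannot be used unchanged. Suppose that the answer at one nonstationary point of its initial sample is smaller than $\min f$, and that all other answers are true. That point becomes the starting iterate. As long as its stored value is reused, the ratio in [9, (3.10)] is negative, and no step is ever accepted.

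At the other extreme, no algorithm can tolerate a larger fraction than Algorithm 3.1. The proof is the usual alternation argument for games with a liar.

**Theorem 5.1.** *For every deterministic or randomized algorithm for (1.1) with iterates on the sphere, there are a linear function $f$ and an oracle with $F_k\le\lceil k/2\rceil$ for all $k$ such that, with probability at least $1/2$,*

$$\limsup_{k\to\infty}\|\operatorname{grad}f(x_k)\|\ge1/\sqrt2 .$$

*Proof.* Let $a_1,a_2$ be orthonormal, and let $f_l(x)=a_l^Tx$ for $l=1,2$. Answer the odd-numbered calls with $f_1$ and the even-numbered calls with $f_2$. The bound on $F_k$ holds whichever of the two is the objective, and the run is the same in both cases. At every point of the sphere,

$$\|\operatorname{grad}f_1(x)\|^2+\|\operatorname{grad}f_2(x)\|^2=2-(a_1^Tx)^2-(a_2^Tx)^2\ge1.$$

On each run, the asserted inequality therefore holds for $f_1$ or for $f_2$. For one of them it holds with probability at least $1/2$. □

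Both functions have the Łojasiewicz property with $\theta=1/2$ at their stationary points. At the fraction $1/2$, convergence to a stationary point thus fails even in the most favorable case of Theorem 4.3.

## 6 Conclusions

For objectives with Lipschitz gradient on a sphere, the convergence guarantees of [9] do not require a reliable oracle. They can be attained whenever the fraction of false answers eventually stays below a constant $\rho<1/2$ and the remaining answers are exact. For known $\rho$, the linear and sublinear Łojasiewicz rates hold with the number of evaluations divided by $n$ in place of the iteration number. For unknown $\rho$, a power of $\ln\ln k$ is lost. The fraction $1/2$ cannot be reached. We have not determined the best dependence of the constants on $1-2\rho$, nor treated a fixed level of noise in the answers that are not false.
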